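# Adaptive Sampling in General Distances: Minimax Regret and the Exact Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner divides $n$ samples among $K$ unknown distributions and wants all $K$ estimates to be accurate. Its benchmark is the best fixed allocation chosen by an oracle that knows the distributions. Existing guarantees treat one distance at a time. We treat all bounded integral probability metrics together.

If the class of test functions has complexity $d$ (its log-cardinality, or its VC dimension times $\log n$), one optimistic algorithm has regret $O(K(d+\log n)/n)$ for all distributions. We prove a lower bound of order $\min\{1,Kd/n\}$, which matches when $d\ge\log n$. The algorithm also reduces the known regret for separation distance from $\tilde O(n^{-1/2})$ to $\tilde O(1/n)$.

Without a complexity bound the regret does not vanish uniformly, and we find the exact cost. With $\beta$ times the oracle's budget, the expected largest error can be kept within a factor $\max\{2,4/\beta\}$ of the oracle risk, up to a vanishing additive term. No allocation scheme and no estimator achieves a smaller factor. As a by-product, no statistic estimates the expected supremum of a general empirical process within a factor smaller than the 4 given by symmetrization.

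## 1 Introduction

A learner can draw $n$ samples in total from $K$ unknown distributions, and wants every empirical distribution to be close to the truth in a distance $D$. An oracle would give more samples to the distributions that are harder to learn. This paper asks how much is lost by not knowing which those are, when $D$ is a general distance.

The relevant distance usually depends on how the estimates will be used. **(1) Models for planning.** When the transition laws of a Markov decision process (MDP) are learned from a simulator, what matters is the error in the expected value of each candidate value function (Farahmand et al., 2017). **(2) Surveys.** A survey of $K$ populations is meant to answer a family of queries about each of them, such as all marginals or all thresholds. In both cases the error is a supremum over a class of test functions, that is, an integral probability metric (IPM). Its expectation rarely has a closed form.

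The allocation problem was studied for means by Antos et al. (2008) and Carpentier et al. (2011), and more recently by Aznag et al. (2025, 2026). Shekhar, Javidi and Ghavamzadeh (2019) posed it for whole distributions and analyzed four distances. Their regret bounds include $\tilde O(n^{-3/4})$ for $\ell_1$ distance and $\tilde O(n^{-1/2})$ for separation distance on three or more symbols. The second is of the same order as the risk itself, and both grow as the smallest oracle proportion shrinks. Their lower bound concerns the sample counts rather than the regret. Later work developed Bayesian confidence bounds (Kartik et al., 2020) and versions for MDPs (Tarbouriech et al., 2020; Gu et al., 2026). All of these methods start from an explicit formula or surrogate for the expected error.

**Contributions.** In Sec. 3 we prove a tracking lemma that does not depend on the oracle proportions. In Sec. 4 we use it to bound the regret for every IPM of bounded complexity (Theorem 1) and for separation distance (Theorem 2). We then show that, for an arbitrary IPM, a learner can nearly match twice the error of an oracle that has half the budget (Theorem 3). In Sec. 5 we prove lower bounds that match Theorem 1 in order when $d\ge\log n$ (Theorem 4), and Theorem 3 in both of its constants (Theorem 5).

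**Technical tools.** The optimistic rule comes from Carpentier et al. (2011) and Shekhar et al. (2019). We combine it with Rademacher averages and split-sample discrepancies (Koltchinskii, 2001; Bartlett et al., 2002). Koltchinskii et al. (2000) used Rademacher averages to choose the sample size for one distribution, up to constant factors.

A small regret requires estimating the expected error after $T$ samples to within about $d/T$. This takes two steps. One is a concentration bound, based on the entropy of the maximizing test function. The other is a Gaussian approximation (Lemma 2), in the line of Talagrand (2002) and Chernozhukov et al. (2014). Root-$n$ Gaussian approximations without covariance restrictions were obtained recently (Chernozhukov et al., 2026; Lopes and Masini, 2026; arXiv:2612.19649). The Fisher information and log-curvature of smoothed weights, which our proof uses, also appear in arXiv:2612.26982. We regard Lemma 2 as a tool, and prove it because we need a version for expectations with no lower bound on the variances.

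The lower bounds use two function classes that have the same restrictions to small samples. Bartlett et al. (2010) used such pairs against estimators that see only these restrictions. Our planting argument (Lemma 4) applies to a learner that knows the distance and sees the full data.

## 2 Problem Setup

Let $P_1,\dots,P_K$ be distributions, or arms, on a measurable space $\mathcal X$, and let $n\ge\max\{K,2\}$. Arm $i$ produces i.i.d. draws $X_{i,1},X_{i,2},\dots$, independently of the other arms. Let $\hat P_{i,T}$ be the empirical distribution of its first $T$ draws. The learning curve of arm $i$ and the oracle risk are

$$\gamma_i(T)=\mathbb E\,D(\hat P_{i,T},P_i),\qquad \mathcal L_n^*=\min\Big\{\max_i\gamma_i(T_i):\ T_i\in\{1,2,\dots\},\ \sum_iT_i\le n\Big\}.$$

**Choice of the Distance Measure.** For a countable class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$, the associated IPM is

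$$D_{\mathcal F}(Q,P)=\sup_{f\in\mathcal F}|Qf-Pf|.$$

We assume that $\mathcal F$ is closed under $f\mapsto1-f$. This does not change the distance, and it lets us drop the absolute value. We also consider the separation distance $D_s(Q,P)=\max_j(1-q_j/p_j)$ on $l\ge2$ symbols.

These distances lie in $[0,1]$ and share two properties. First, $T\,D(\hat P_{i,T},P_i)$ is a supremum of martingales, and hence a submartingale. In particular, $T\gamma_i(T)$ is non-decreasing. Second, $\gamma_i$ is non-increasing, because $D(\cdot,P_i)$ is convex and $\hat P_{i,T+1}$ is the average of its leave-one-out versions.

Multiplying an allocation by $\min\{1,(n_0-K)/n_1\}$ and rounding up therefore gives

$$\mathcal L^*_{n_0}\le\max\Big\{1,\frac{n_1}{n_0-K}\Big\}\,\mathcal L^*_{n_1}\qquad(n_0>K,\ n_1\ge K).\tag{1}$$

By (1), allowing non-integer oracle allocations, as Shekhar et al. do, changes $\mathcal L_n^*$ by $O(K/n)$ under any monotone interpolation of the curves.

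**Allocation Scheme and Regret.** A scheme $\mathcal A$ makes at most $n$ pulls, each chosen from the past observations and possibly at random. Let $T_i$ be the final count of arm $i$ and $\hat P_i=\hat P_{i,T_i}$. An arm that is never pulled has error 1. As in Shekhar et al. (2019), the risk and regret are

$$\mathcal L_n(\mathcal A,D)=\max_i\mathbb E\,D(\hat P_i,P_i),\qquad\mathcal R_n(\mathcal A,D)=\mathcal L_n(\mathcal A,D)-\mathcal L_n^*.$$

We also use the expected largest error $\overline{\mathcal L}_n(\mathcal A,D)=\mathbb E\max_iD(\hat P_i,P_i)$, which is at least $\mathcal L_n(\mathcal A,D)$.

**Notations.** We write $[m]=\{1,\dots,m\}$, and $T_{i,t}$ for the number of pulls of arm $i$ before round $t$. Logarithms are natural.

## 3 General Tracking Problem

We first isolate what the algorithm needs from the distance.

**Definition 1.** Let $b\ge1$, and let $\hat a_i(T)$ be a statistic of the first $T$ draws of arm $i$. The problem is *$b$-regular* if there are numbers $c_1,\dots,c_K\ge0$, unknown to the learner, such that

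1. $|T\gamma_i(T)-c_i\sqrt T|\le b$ for all $i\in[K]$ and $T\in[2n]$;
2. the event $\mathcal E=\{|\hat a_i(T)-c_i\sqrt T|\le b\text{ for all }i\in[K],\,T\in[n]\}$ has probability at least $1-1/n$.

> **Algorithm 1: Optimistic Tracking**
>
> **Input:** $K$, $n$, $b$ and the statistics $\hat a_i$.
>
> 1. Pull each arm once.
> 2. For $t=K+1,\dots,n$, pull an arm that maximizes $u_{i,t}=\big(\hat a_i(T_{i,t})+5b\big)/T_{i,t}$.

**Lemma 1.** *Let $D$ be an IPM or the separation distance. On every $b$-regular problem, Algorithm 1 has regret at most $100Kb/n$.*

The proof, in Appendix A, confines each $T_i$ to a deterministic window and applies optional stopping. For an arm with small $c_i$, this window can be wide relative to $T_i$. The bonus $5b$ gives such an arm enough extra samples to compensate.

## 4 Adaptive Allocation Algorithms

### 4.1 Adaptive Allocation for IPMs of Bounded Complexity

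**Definition 2.** Let $d\ge1$. A class $\mathcal F$ has *complexity at most $d$* at budget $n$ if it has at most $e^d$ distinct restrictions to any set of at most $n^3$ points.

With independent uniform signs $\epsilon_k$, we use the Rademacher average

$$\hat a_i(T)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_{k\le T/2}\epsilon_k\big(f(X_{i,2k-1})-f(X_{i,2k})\big).\tag{2}$$

The next two lemmas, proved in Appendix B, show that this statistic makes the problem regular.

**Lemma 2.** *Let $Y_1,Y_2,\dots$ be i.i.d. centered vectors in $[-1,1]^p$, and let $d\ge\max\{1,\log p\}$. Let $w$ be the expected largest coordinate of a centered Gaussian vector with the covariance of $Y_1$. Then, for every integer $T\ge0$,*

$$\Big|\mathbb E\max_j\sum_{k\le T}Y_{k,j}-w\sqrt T\Big|\le42d.$$

**Lemma 3.** *Let $\mathcal F$ have complexity at most $d$. For every $P_i$ there is $c_i\ge0$ such that, for all $T\in[2n]$ and $t>0$,*

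$$|T\gamma_i(T)-c_i\sqrt T|\le50d,\qquad\mathbb P\big(|\hat a_i(T)-c_i\sqrt T|>50d+t\big)\le2e^{-t}.$$

A union bound with $t=4\log n$ shows that the problem is $b$-regular for $b=50d+4\log n$. Let $\mathcal A_{\mathcal F}$ be Algorithm 1 with this $b$ and the statistic (2). Lemma 1 now gives our first main result.

**Theorem 1.** *For every class $\mathcal F$ of complexity at most $d$ and all $P_1,\dots,P_K$,*

$$\mathcal R_n(\mathcal A_{\mathcal F},D_{\mathcal F})\le\frac{100K(50d+4\log n)}{n}.$$

The oracle risk can be of order $\sqrt{Kd/n}$. For $d\ge\log n$, the regret is at most of the order of the square of this quantity. Some special cases follow.

| Distance | Complexity | Order of the regret bound |
|---|---|---|
| Total variation, or $\ell_1$, on $l$ symbols | $l$ | $K(l+\log n)/n$ |
| Largest error among $p$ statistics | $O(\log2p)$ | $K\log(pn)/n$ |
| Sets of VC dimension $v\ge1$, including Kolmogorov distance | $O(v\log n)$ | $Kv\log(n)/n$ |
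| Any IPM on $l$ symbols | $O(l\log n)$ | $Kl\log(n)/n$ |

The third row uses Sauer's lemma. For the last row, we first round the test functions to multiples of $1/n$, which changes the distance by at most $1/n$.

### 4.2 Adaptive Allocation for Separation Distance

Assume, as in Shekhar et al. (2019), that every symbol has probability at least a known $\eta>0$ under every arm. Let $\hat p_{ij,T}$ be the empirical frequencies and $Z_1,\dots,Z_l$ independent standard normal variables. Let $\mathcal A_s$ be Algorithm 1 with

$$\hat a_i(T)=\sqrt T\;\mathbb E_Z\max_j\frac{Z_j}{\sqrt{\max\{\hat p_{ij,T},\eta\}}},\qquad b=\frac{42}{\eta}\sqrt{\log(2l)\log(2ln^3)}.$$

**Theorem 2.** *For all such distributions,*

$$\mathcal R_n(\mathcal A_s,D_s)\le\frac{4200K\sqrt{\log(2l)\log(2ln^3)}}{\eta n}.$$

The proof is in Appendix C.

### 4.3 Adaptive Allocation for Arbitrary IPMs

We now drop all assumptions on $\mathcal F$. The scheme $\mathcal A_m$ draws samples in pairs. When arm $i$ has $k$ pairs, let $\Delta_i(k)$ be the $D_{\mathcal F}$-distance between the empirical distributions of its odd and its even draws. The scheme first takes $m\ge1$ pairs from each arm. It then gives each further pair to an arm whose current $\Delta_i$ is largest.

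**Theorem 3.** *Let $n_0=\lfloor n/2\rfloor-Km\ge K$. For every IPM and all $P_1,\dots,P_K$,*

$$\overline{\mathcal L}_n(\mathcal A_m,D_{\mathcal F})\le2\mathcal L^*_{n_0}+6\sqrt{\log(n)/m}.$$

The proof, in Appendix D, is a short symmetrization argument. It loses a factor 2 in the error and a factor 2 in the budget. The next section shows that both losses are necessary, and that they are necessary at the same time.

## 5 Lower Bound

All our lower bounds use the *marginal distance* $D_\infty$. This is the IPM on vectors whose test functions are the coordinates, so it equals the sup-norm distance between the mean vectors.

Let $\mu$ be a distribution on a finite set $\Omega$. A list $\mathbf g=(g_1,\dots,g_p)$ of functions on $\Omega$ defines an arm as follows. Each pull draws a hidden point $\xi\sim\mu$ and reveals $(g_1(\xi),\dots,g_p(\xi))$. The learner does not know the list. The error of the empirical distribution is $\max_j|\hat\mu g_j-\mu g_j|$, where $\hat\mu$ is the empirical distribution of the hidden points.

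Let $\mathcal G_0\subset\mathcal G_1$ be non-empty finite classes of functions on $\Omega$, with uniform distributions $U_0$ and $U_1$. Call $J\subset\Omega$ *covered* if the two classes have the same set of restrictions to $J$. Given $\delta\in(0,1)$, put

$$R=\lceil|\mathcal G_1|/\delta\rceil,\qquad p=R^6,\qquad\theta=R^{-4}.$$

A *null list* has i.i.d. entries from $U_0$. A *planted list* has i.i.d. entries from $(1-\theta)U_0+\theta U_1$. A list is *complete* if it contains every member of $\mathcal G_1$.

**Lemma 4.** *A planted list is complete with probability at least $1-\delta$. For every covered $J$, the laws of the restrictions to $J$ of a null list and of a planted list are within total variation $\delta$.*

Thus a planted arm has the error of the large class, but looks like a null arm as long as its hidden points form a covered set. We first apply this to the regret.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $p\ge C$ and $n\ge CK$. For every scheme $\mathcal A$ there are distributions on $\{0,1\}^p$ such that*

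$$\mathcal R_n(\mathcal A,D_\infty)\ge c\min\{1,K\log(p)/n\}.$$

Taking $p=\lfloor e^d/2\rfloor$ and combining with Theorem 1 gives the minimax rate.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for $K\ge2$, $n\ge CK$ and $d\ge\max\{C,\log n\}$. The largest minimax regret among IPMs of complexity at most $d$ is of order $\min\{1,Kd/n\}$.*

For unrestricted classes we therefore ask for a multiplicative guarantee. Given $\beta>0$, call $\alpha>0$ *attainable* if, for every fixed $K$, there is a sequence $\varepsilon_n\to0$ with the following property. For all large $n$ and every IPM $D$, some scheme satisfies

$$\overline{\mathcal L}_{\lfloor\beta n\rfloor}(\mathcal A,D)\le\alpha\,\mathcal L_n^*+\varepsilon_n\quad\text{for all }P_1,\dots,P_K.\tag{3}$$

**Theorem 5.**

**(a)** *A factor $\alpha$ is attainable if and only if $\alpha\ge\max\{2,4/\beta\}$.*

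**(b)** *If $\overline{\mathcal L}$ is replaced by $\mathcal L$ in (3), then no $\alpha<2$ is attainable for any $\beta$. Hence the threshold is again exactly 2 when $\beta\ge2$.*

*Both lower bounds hold even if the learner may replace the empirical distributions by arbitrary estimators.*

At equal budgets, the exact price in (a) is 4. The construction also settles a question about a single sample of even size $N$, with learning curve $\gamma$. Symmetrization gives $\gamma(N)\le\mathbb E\Delta(N/2)\le4\gamma(N)$, and $\Delta(N/2)$ fluctuates by $O(N^{-1/2})$. No other statistic has a narrower range.

**Corollary 2.** *For every $\alpha\in(0,4)$ there is $\varepsilon>0$ such that, for every $N$, some finite class $\mathcal F$ has the following property. No statistic $\hat\gamma$ of $N$ draws satisfies*

$$\gamma(N)-\varepsilon\le\hat\gamma\le\alpha\gamma(N)+\varepsilon$$

*with probability at least $2/3$ under every distribution.*

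The proofs for this section are in Appendix E.

## 6 Conclusion

We determined the cost of not knowing the distributions in two regimes. For IPMs of complexity $d\ge\log n$, the worst-case regret is of order $\min\{1,Kd/n\}$. For unrestricted IPMs, the expected largest error can be kept within a factor of exactly $\max\{2,4/\beta\}$ of the oracle risk.

Several questions remain. We do not know whether the term $\log n$ in Theorem 1 is needed, and particular distances may have smaller regret than the worst one of the same complexity. For the risk $\mathcal L$ with $\beta<2$, we have only located the best factor in $[2,4/\beta]$. Finally, our results do not cover $f$-divergences other than total variation.

## Appendix A. Proof of the General Tracking Lemma (Lemma 1)

Put $\kappa=Kb/n$ and $L=(\sum_ic_i^2/n)^{1/2}$. Since $D\le1$, we may assume $\kappa\le1/100$. Regularity at $T=\lceil b\rceil$ gives $c_i\sqrt T\le2T$. Hence $c_i^2\le8b$ and $L\le0.3$.

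**Step 1: the oracle.** Let $(T_i^*)$ be an oracle allocation, $\ell=\max\{\mathcal L_n^*,\kappa\}$ and $m=\lceil b/\ell\rceil$. Then $m\le2b/\ell$ and $m\le n$. For $T=T_i^*+m$ we have $\gamma_i(T)\le\ell$, and so $c_i\le\ell\sqrt T+b/\sqrt T$. Squaring gives

$$c_i^2\le\ell^2T+2b\ell+b^2/m\le\ell^2T_i^*+5b\ell.$$

Summing over $i$ gives $L^2\le\ell^2+5\kappa\ell$. Therefore

$$L\le\mathcal L_n^*+4\kappa.\tag{4}$$

**Step 2: the final counts.** Work on $\mathcal E$, where

$$\frac{c_i}{\sqrt{T_{i,t}}}+\frac{4b}{T_{i,t}}\le u_{i,t}\le\frac{c_i}{\sqrt{T_{i,t}}}+\frac{6b}{T_{i,t}}.$$

Let $\lambda=\min_{K<t\le n+1}\max_iu_{i,t}$. At the minimizing round every index is at most $\lambda$. Counts only increase afterwards, so $c_i\sqrt{T_i}+4b\le\lambda T_i$.

If $T_i\ge2$, then arm $i$ had index at least $\lambda$ at its last pull. Hence $\lambda(T_i-1)\le c_i\sqrt{T_i}+6b$, and this also holds when $T_i=1$. By Cauchy–Schwarz, $\sum_ic_i\sqrt{T_i}\le nL$. Summing therefore gives $\lambda(1-K/n)\le L+6\kappa$, so $\lambda\le1\le b$. We conclude that

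$$c_i\sqrt{T_i}+4b\le\lambda T_i\le c_i\sqrt{T_i}+7b.\tag{5}$$

The left inequality gives $\lambda^2T_i\ge c_i^2$ and $\lambda T_i\ge4b$. Summing these two, and summing the right inequality, gives

$$\lambda_0:=\max\{L,4\kappa\}\le\lambda\le L+7\kappa=:\lambda_1.$$

**Step 3: a deterministic window.** Fix $i$. For $h,z>0$, let $\tau(h,z)$ be the positive solution of $z\tau=c_i\sqrt\tau+h$, and put

$$y(h,z)=c_i\sqrt{\tau(h,z)}=\frac{c_i\big(c_i+\sqrt{c_i^2+4hz}\big)}{2z}.$$

By (5), on $\mathcal E$ we have $\tau_0\le T_i\le\tau_1$, where $\tau_0=\tau(4b,\lambda_1)$ and $\tau_1=\tau(7b,\lambda_0)$. The formula for $y$ shows that $zy$ is non-decreasing in $z$ and that $\partial y/\partial h\le1$. Hence

$$c_i\sqrt{\tau_1}+b\le\frac{\lambda_1}{\lambda_0}\big(y(7b,\lambda_1)+b\big)\le\frac{\lambda_1}{\lambda_0}\big(y(4b,\lambda_1)+4b\big)=\frac{\lambda_1^2}{\lambda_0}\tau_0.\tag{6}$$

**Step 4: optional stopping.** Consider the filtration whose $T$-th member is generated by the first $T$ draws of arm $i$, all draws of the other arms, and any internal randomness. For this filtration, $T_i$ is a stopping time and $W_T=T\,D(\hat P_{i,T},P_i)$ is a non-negative submartingale. With $\tau'=\min\{\lfloor\tau_1\rfloor,n\}$, regularity and (6) give

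$$\mathbb E\big[D(\hat P_i,P_i)\mathbf 1_{\mathcal E}\big]\le\frac{\mathbb EW_{T_i\wedge\tau'}}{\tau_0}\le\frac{\mathbb EW_{\tau'}}{\tau_0}\le\frac{c_i\sqrt{\tau_1}+b}{\tau_0}\le\frac{\lambda_1^2}{\lambda_0}\le L+27\kappa.$$

The complement of $\mathcal E$ adds at most $1/n\le\kappa$. By (4), the regret is at most $32\kappa$. ∎

## Appendix B. Analysis for IPMs of Bounded Complexity

### B.1 Proof of Lemma 2

Let $X=Y_1/20$, and let $G$ be a centered Gaussian vector with the covariance of $X$. Define

$$\Phi_t(z)=\mathbb E\log\sum_j\exp(z_j+\sqrt t\,G_j).$$

This function is convex in $z$, and its gradient is a probability vector. It satisfies the heat equation $\partial_t\Phi_t=\frac12\mathbb E[X^\top\nabla^2\Phi_tX]$. Its first two time derivatives are bounded uniformly in $(t,z)$, because the derivatives of log-sum-exp are bounded.

**Step 1: estimates along a line.** Fix $t$, $z$ and a vector $x$ with $\|x\|_\infty\le1/20$. For $r\in[0,1]$ put

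$$q(r)=\nabla\Phi_t(z+rx),\qquad u_j(r)=(\log q_j)'(r),\qquad I(r)=\sum_jq_j(r)u_j(r)^2.$$

Each $q_j$ is a Gaussian average of a softmax weight. The logarithmic derivative of that weight in direction $x$ is at most $1/10$ in absolute value, so $|u_j|\le1/10$. Softmax weights are log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $u_j'\le0$.

We have $q_j''=q_j(u_j^2+u_j')$ and $\sum_jq_j''=0$. It follows that $\sum_jq_j|u_j'|=I$ and $\|q''\|_1\le2I$. Moreover,

$$|I'|=\Big|\sum_jq_j(u_j^3+2u_ju_j')\Big|\le0.3\,I.$$

Writing $I_0=I(0)$, we obtain $\|q''(r)\|_1\le2e^{0.3}I_0\le2.7I_0$ on $[0,1]$. The third derivative of $r\mapsto\Phi_t(z+rx)$ is $\langle q'',x\rangle$, so Taylor's theorem gives

$$\Big|\Phi_t(z+x)-\Phi_t(z)-\langle q(0),x\rangle-\tfrac12x^\top\nabla^2\Phi_t(z)x\Big|\le0.03\,I_0.\tag{7}$$

Let $v=u(0)/4$, with functions of vectors taken coordinatewise. We have $\langle q(0),u(0)\rangle=0$ and $\langle q'(0),u(0)\rangle=I_0$. Taylor's theorem therefore gives $\langle q(1),u(0)\rangle\ge0.865I_0$. Also $\langle q(1),u(0)^2\rangle\le e^{0.1}I_0$. Hence $\langle q(1),v-2v^2\rangle\ge0.07I_0$.

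For both signs $\sigma=\pm1$, this implies

$$\sigma\,\Phi_t\big(z+x+\sigma\log(1+v)\big)\ge\sigma\,\Phi_t(z+x)+0.07\,I_0.\tag{8}$$

For $\sigma=1$, use convexity and $\log(1+v)\ge v-2v^2$. For $\sigma=-1$, the inequality $\log a\le a-1$ gives

$$\Phi_t\big(z+x-\log(1+v)\big)-\Phi_t(z+x)\le\big\langle q(1),(1+v)^{-1}-1\big\rangle\le-\langle q(1),v-2v^2\rangle.$$

**Step 2: a potential.** Fix $\sigma$ and define

$$V_t(s)=\max_\rho\ \sigma\,\Phi_t(s+\sigma\log\rho),$$

where $\rho$ ranges over probability vectors. For $\sigma=-1$ the objective tends to $-\infty$ at the boundary, so the maximum is attained in the interior. For $\sigma=1$ the objective is continuous on the simplex. In that case, we delete for this step the coordinates on which the maximizer vanishes.

Let $\rho$ be a maximizer and $z=s+\sigma\log\rho$. The first-order condition says that $\nabla\Phi_t(z)$ is proportional to $\rho$, and hence equal to it. Therefore $\rho(1+v)$ is a probability vector. Using it as a candidate in $V_t(s+x)$, and applying (8) and then (7), gives

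$$V_t(s+x)\ge V_t(s)+\sigma\langle\rho,x\rangle+\tfrac\sigma2x^\top\nabla^2\Phi_t(z)x.$$

Averaging over $x=X$ gives $\mathbb EV_t(s+X)\ge V_t(s)+\sigma\partial_t\Phi_t(z)$. Using $\rho$ itself as a candidate at time $t-h$ gives

$$V_{t-h}(s)\ge V_t(s)-h\sigma\partial_t\Phi_t(z)-O(h^2).$$

**Step 3: Poisson sums.** Let $(S_t)$ be the compound Poisson process with rate 1 and jumps distributed as $X$. The function $V$ is uniformly Lipschitz in $s$ and $t$. Split according to whether $[0,h]$ contains zero, one or several jumps. The two inequalities of Step 2 then give

$$\mathbb EV_{t-h}(s+S_h)\ge V_t(s)-O(h^2),$$

uniformly in $s$ and $t\ge h$. Iterating and letting $h\to0$ yields $\mathbb EV_0(S_T)\ge V_T(0)$.

For both signs, $V_0(s)\le\sigma\max_js_j$. Taking $\rho$ uniform gives $V_T(0)\ge\sigma\sqrt T\,\mathbb E\max_jG_j-2d$. The two signs together give

$$\big|20\,\mathbb E\max_jS_{T,j}-w\sqrt T\big|\le40d.$$

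**Step 4: fixed sample size.** Let $a(T)=\mathbb E\max_j\sum_{k\le T}Y_{k,j}$, and assume $T\ge1$. As in Sec. 2, $a(T)$ is non-decreasing and $a(T)/T$ is non-increasing. Hence $|a(N)-a(T)|\le a(T)|N-T|/T$ for every integer $N\ge0$. Hoeffding's lemma gives $a(T)\le\sqrt{2Td}$.

If $N$ is Poisson with mean $T$, it follows that $|\mathbb Ea(N)-a(T)|\le\sqrt{2d}\le2d$. Since $\mathbb Ea(N)=20\,\mathbb E\max_jS_{T,j}$, the lemma follows. ∎

### B.2 Proof of Lemma 3

We omit the index $i$.

**Step 1: expectations.** Let $Q$ be the empirical distribution of $M=n^3$ auxiliary draws from $P$. On the support of $Q$, the class has at most $e^d$ distinct members. Let $w(Q)\le\sqrt d$ be the Gaussian expected maximum for the covariance of $(f(X))_f$ under $Q$. Put $c=\mathbb Ew(Q)$.

Condition on $Q$, and write $\gamma_Q$ and $\mathbb E_Q$ for the learning curve and expectation when sampling from $Q$. Apply Lemma 2 to the vectors $(f(X)-Qf)_f$. Apply it also to the symmetric vectors $(f(X)-f(X'))_f$, whose covariance is twice as large. This gives

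$$|T\gamma_Q(T)-w(Q)\sqrt T|\le42d,\qquad\big|\mathbb E_Q\hat a(T)-w(Q)\sqrt{2\lfloor T/2\rfloor}\big|\le42d.$$

Draw the $T\le2n$ samples from $Q$ by choosing indices in $[M]$ with replacement. The indices are distinct except with probability at most $T^2/(2M)$. Given distinct indices, the samples are i.i.d. from $P$. Thus, after averaging over $Q$, the expectation of any statistic with values in $[0,T]$ differs from its expectation under $P$ by at most $T^3/(2M)\le4$.

Symmetrization and the finite-class maximal inequality give $\mathbb ED_{\mathcal F}(Q,P)\le\sqrt{2d/M}$. So measuring the error from $P$ instead of $Q$ costs at most $T\sqrt{2d/M}\le2d$. Altogether,

$$|T\gamma(T)-c\sqrt T|\le48d,\qquad|\mathbb E\hat a(T)-c\sqrt T|\le47d.$$

**Step 2: concentration.** Put $Z=\hat a(T)$ and $Y_k(f)=f(X_{2k-1})-f(X_{2k})$. Let $Z_k$ be the statistic (2) with its $k$-th term removed. Fix the sample, and let $F=F(\epsilon)$ be a maximizer in (2), chosen among at most $e^d$ representatives. Jensen's inequality, and the use of $F$ as a candidate in $Z_k$, give

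$$0\le Z-Z_k\le\mathbb E_\epsilon[\epsilon_kY_k(F)]\le\mathbb E_\epsilon\big|\mathbb E[\epsilon_k\mid F]\big|\le1.$$

Let $\pi_f=\mathbb P(F=f)$ and $m_f=\mathbb E[\epsilon\mid F=f]$. By Jensen's inequality,

$$e^{\|m_f\|_2^2}\le\mathbb E\big[e^{\langle m_f,\epsilon\rangle}\mid F=f\big]\le e^{\|m_f\|_2^2/2}/\pi_f.$$

Therefore

$$\sum_k(Z-Z_k)^2\le\sum_f\pi_f\|m_f\|_2^2\le2\sum_f\pi_f\log(1/\pi_f)\le2d.$$

We now use the modified log-Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $Z$ is a function of independent variables and $Z_k$ does not depend on the $k$-th of them, then for every real $\theta$,

$$\operatorname{Ent}(e^{\theta Z})\le\sum_k\mathbb E\big[e^{\theta Z}\phi(-\theta(Z-Z_k))\big],\qquad\phi(x)=e^x-x-1.$$

Here $\operatorname{Ent}(W)=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$. Let $\psi(\theta)=\log\mathbb Ee^{\theta(Z-\mathbb EZ)}$. Since $\phi(x)\le x^2$ on $[-1,1]$, we get $(\psi(\theta)/\theta)'\le2d$ for $0<|\theta|\le1$. Hence $\psi(\pm1)\le2d$. Markov's inequality gives $\mathbb P(|Z-\mathbb EZ|>2d+t)\le2e^{-t}$, and Step 1 completes the proof. ∎

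## Appendix C. Regret Bound for Separation Distance (Theorem 2)

We verify regularity and apply Lemma 1. Omitting the index $i$,

$$T\,D_s(\hat P_T,P)=\max_j\sum_{k\le T}\big(1-\mathbf 1\{X_k=j\}/p_j\big).$$

The summands are centered and bounded by $1/\eta$. Their covariance matrix has entries $\mathbf 1\{j=j'\}/p_j-1$. Adding one independent standard normal variable to all coordinates of the corresponding Gaussian vector makes the coordinates independent and preserves the expected maximum. That expectation is therefore $c=\mathbb E\max_jZ_j/\sqrt{p_j}$. Lemma 2, applied after scaling by $\eta$, gives

$$|T\gamma(T)-c\sqrt T|\le42\log(2l)/\eta\le b.$$

The Chernoff bound and the inequality $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$ for the Bernoulli divergence give

$$\mathbb P\Big(\big|\sqrt{\hat p_{j,T}}-\sqrt{p_j}\big|>\sqrt{t/T}\Big)\le2e^{-t}.$$

Take $t=\log(2ln^3)$ and a union bound over arms, symbols and $T\in[n]$. With probability at least $1-1/n$, all the differences $|\max\{\hat p_{j,T},\eta\}^{-1/2}-p_j^{-1/2}|$ are at most $\eta^{-1}\sqrt{t/T}$. On this event,

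$$|\hat a(T)-c\sqrt T|\le\eta^{-1}\sqrt t\;\mathbb E\max_j|Z_j|\le\eta^{-1}\sqrt{2t\log(2l)}\le b.\qquad∎$$

## Appendix D. Analysis for Arbitrary IPMs (Theorem 3)

Jensen's inequality and the triangle inequality give $\gamma_i(k)\le\mathbb E\Delta_i(k)\le2\gamma_i(k)$. Let $r=\sqrt{3\log(n)/m}$. By the bounded differences inequality and a union bound, with probability at least $1-1/n$ the following holds for all $i$ and all $m\le k\le n/2$:

$$\gamma_i(k)-r\le\Delta_i(k)\le2\gamma_i(k)+r,\qquad D_{\mathcal F}(\hat P_{i,2k},P_i)\le\gamma_i(2k)+r.$$

Work on this event, and let $(T_i^*)$ be an oracle allocation for budget $n_0$. The scheme draws $n_0+Km$ pairs, so some arm $j$ receives at least $T_j^*+m$ of them. Its last pair was assigned by the index rule, when it already had at least $\max\{T_j^*,m\}$ pairs.

At that moment every index was at most $2\gamma_j(T_j^*)+r\le2\mathcal L_{n_0}^*+r$. So every arm $i$ then had a number of pairs $k$ with $\gamma_i(k)\le2\mathcal L_{n_0}^*+2r$. Since $\gamma_i$ is non-increasing, every final error is at most $2\mathcal L_{n_0}^*+3r$. Finally, $3r+1/n\le6\sqrt{\log(n)/m}$. ∎

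## Appendix E. Deferred Proofs from Section 5

### E.1 Proof of Lemma 4

Write $g=|\mathcal G_1|\le\delta R$. A planted list is incomplete with probability at most $ge^{-p\theta/g}\le ge^{-R}\le\delta$.

On a covered set, every restriction that occurs under $U_1$ has probability at least $1/g$ under $U_0$. So the $\chi^2$-divergence of one restricted planted entry from one restricted null entry is at most $\theta^2g$. The KL-divergence between the restricted lists is then at most $p\theta^2g=g/R^2\le\delta^2$. Pinsker's inequality finishes the proof. ∎

**Coupling.** We use the lemma as follows. First draw the whole hidden sequence $\xi_1,\xi_2,\dots$ of an arm. Let $\nu$ be a function of this sequence such that $\{\xi_1,\dots,\xi_\nu\}$ is covered. Given the sequence, couple a null list and a planted list so that they agree on this set with probability at least $1-\delta$. When they agree, they produce the same first $\nu$ observations. Each list on its own remains independent of the hidden sequence.

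### E.2 Proof of Theorem 4

Put $\bar T=n/K$. Let $M$ be the largest multiple of 4 that is at most $\min\{\log(p)/5,\bar T\}$. For $C$ large enough, $M\ge5\cdot10^6$.

Put $q=M/(20\bar T)$ and $\Omega=\{0\}\cup[M]$. Let $\mu$ give mass $q/M$ to each point of $[M]$ and the rest to 0. Let $\mathcal G_1$ consist of the indicators of all sets $A\subset[M]$, and $\mathcal G_0$ of those with $M/4\le|A|\le3M/4$.

Every $J$ with $|J\cap[M]|\le3M/4$ is covered. Indeed, a subset of $J\cap[M]$ with fewer than $M/4$ points can be enlarged by $M/4$ points outside $J$. Take $\delta=10^{-3}$. The lists then have length $(1000\cdot2^M)^6\le e^{5M}\le p$, and we pad them with zero coordinates.

For a given arm, let $H_T$ count those of its first $T$ hidden draws that lie in $[M]$. Let $B_T\subset[M]$ be the set of points not yet drawn. Note that $\mathbb E|H_T/T-q|\le\sqrt{q/T}$.

**The oracle.** Sets in $\mathcal G_0$ have $q/4\le\mu(A)\le3q/4$ and $0\le\hat\mu(A)\le H_T/T$. So every null list has

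$$\gamma(T)\le3q/4+\sqrt{q/T}.$$

If $T\le M/q$, every drawn point of $[M]$ has empirical mass at least its true mass. Then $\mu(A)-\hat\mu(A)\le\mu(B_T)$ for every $A\subset[M]$. Applying this also to $[M]\setminus A$ gives $|\hat\mu(A)-\mu(A)|\le\mu(B_T)+|H_T/T-q|$. So for such $T$, every planted list has

$$\gamma(T)\le qe^{-qT/M}+\sqrt{q/T}.$$

Consider any instance with one planted arm and $K-1$ null arms. Give $\lfloor1.8\bar T\rfloor$ samples to the planted arm and $\lfloor0.2\bar T\rfloor$ to each of the others. This is feasible for $K\ge2$, and it shows that

$$\mathcal L_n^*\le0.915q+11q/\sqrt M\le0.92q.$$

**The learner.** Run $\mathcal A$ on $K$ independent null lists. Some arm $i$ has $\mathbb ET_i\le\bar T$. Let $H=H_{T_i}$ for this arm. Wald's identity gives $\mathbb EH=q\,\mathbb ET_i\le M/20$.

Now replace the list of arm $i$ by a planted one. Use the coupling with $\nu=\max\{T\le n:H_T\le3M/4\}$. If the coupling succeeds and $H\le3M/4$, the two runs coincide. If the planted list is also complete, it contains the indicator of $B_{T_i}$, so the error of arm $i$ is at least $q(1-H/M)$. The risk, averaged over the lists, is therefore at least

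$$q\,\mathbb E\big[(1-H/M)\mathbf 1\{H\le3M/4\}\big]-2\delta q\ \ge\ q\Big(1-\frac{4\,\mathbb EH}{3M}-2\delta\Big)\ \ge\ 0.93q.$$

Some instance thus has regret at least $0.01q=KM/(2000n)$, which proves the theorem. ∎

### E.3 Proof of Theorem 5

For attainability, apply Theorem 3 with budget $\lfloor\beta n\rfloor$ and $m=\lceil\sqrt n\rceil$. Then $n_0/n\to\beta/2$. By (1) and $\mathcal L_n^*\le1$, inequality (3) holds with $\alpha=\max\{2,4/\beta\}$.

For the lower bounds we use functions with values in $[-1,1]$. The map $g\mapsto(1+g)/2$ halves all distances and does not affect the factor. Fix a small $\varepsilon$ such that $1/\varepsilon$ is an integer. Constants in $O(\varepsilon)$ depend only on $\beta$.

**Step 1: two constructions.** Given $N$, let $M=N/\varepsilon$ and let $\mu$ be uniform on $\Omega=[M]$. The class $\mathcal G_0$ consists of the following functions and their negatives. Choose $N$ points, assign the value 1 to some $k$ of them and 0 to the others, and assign a constant $t_k$ to all remaining points. We use two choices of the constant:

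$$\text{(A) }\ t_k=k/N,\qquad\qquad\text{(B) }\ t_k=1/2.$$

Let $\mathcal G_1=\mathcal G_0\cup\{0,1\}^M\cup\{0,-1\}^M$. Every set of at most $N$ points is covered.

In (A), a function $g$ built in this way has mean exactly $k/N$. The positive part of $g-\mu g$ sums over $\Omega$ to $k(N-k)/N\le N/4$, and so does the negative part. Hence $T|\hat\mu g-\mu g|$ is at most $N/4$ plus the number of draws that repeat an earlier point. In (B), the mean of $g$ is within $\varepsilon/2$ of $1/2$. Every null list therefore satisfies

$$\text{(A) }\ \gamma(T)\le\frac N{4T}+\frac{\varepsilon T}{2N},\qquad\qquad\text{(B) }\ \gamma(T)\le\frac{1+\varepsilon}2.\tag{9}$$

Each member of $\mathcal G_1$ takes values in an interval of length 1. So the error of any list is at most the total variation distance between $\hat\mu$ and $\mu$, and

$$\gamma(T)\le\min\{1,\sqrt{M/T}\}.\tag{10}$$

**Step 2: an undersampled planted arm defeats every estimator.** Suppose that arm $i$ has a complete list and is pulled at most $N$ times. Let $J$ be the set of hidden points drawn in these pulls. Negate every entry of the list that vanishes on $J$.

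This operation leaves all observations unchanged. It therefore preserves the run, the set $J$ and the learner's estimates, and it is an involution. It also preserves completeness and the probability of the list, because both classes are closed under negation.

The list contains the indicator of $[M]\setminus J$. Its mean is at least $1-\varepsilon$ and changes sign under the operation. So the errors of the estimate before and after the operation add up to at least $2(1-\varepsilon)$. Thus, for any event $\mathcal B$ on which the operation is defined and which it preserves, the expected error of this arm is at least $(1-\varepsilon)\mathbb P(\mathcal B)$. The same holds if $i$ is the first planted arm with at most $N$ pulls, since the operation preserves that choice.

**Step 3: part (a).** Let $\zeta=\varepsilon^5$, and choose $K$ with $(1-\zeta)^{\varepsilon K/2}\le\varepsilon$. Put $\delta=\varepsilon/K$ and $N=\lceil(1+\varepsilon)\beta n/K\rceil$. Independently for each arm, let its type be planted with probability $\zeta$ and null otherwise.

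For every arm, couple a null list and a planted list with $\nu=N$, independently of the types. Consider an auxiliary run in which the first $N$ observations of each arm come from its null list, and later ones from the list of its actual type. This run equals the real one with probability at least $1-K\delta=1-\varepsilon$.

Let $S$ be the set of arms pulled at most $N$ times in the auxiliary run. The budget forces $|S|\ge K-K/(1+\varepsilon)\ge\varepsilon K/2$. For a fixed set $S_0$, changing the types of the arms in $S_0$ does not affect whether $S=S_0$. So, given $S=S_0$, those types still have their prior distribution. Hence $S$ contains a planted arm with probability at least $1-\varepsilon$.

All planted lists are complete with probability at least $1-\varepsilon$. Let $\mathcal B$ be the event that, in the real run, all planted lists are complete and some planted arm is pulled at most $N$ times. Then $\mathbb P(\mathcal B)\ge1-3\varepsilon$. By Step 2, the average of $\overline{\mathcal L}_{\lfloor\beta n\rfloor}$ over instances is at least $1-4\varepsilon$.

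We turn to the oracle. By Markov's inequality, with probability at least $1-\varepsilon$ there are at most $\zeta K/\varepsilon$ planted arms. In that case it can give $\lfloor(1-\varepsilon)n/K\rfloor$ samples to each null arm and $\lfloor\varepsilon^2n/(\zeta K)\rfloor$ to each planted arm. For large $n$, (10) shows that the planted arms have expected error $O(\varepsilon)$. By (9), the average of $\mathcal L_n^*$ over instances is then at most $\beta/4+O(\varepsilon)$ in (A), and at most $1/2+O(\varepsilon)$ in (B).

Average (3) over instances, let $n\to\infty$, and then let $\varepsilon\to0$. Construction (A) gives $\alpha\ge4/\beta$, and construction (B) gives $\alpha\ge2$.

**Step 4: part (b).** Use (B) with $K=\varepsilon^{-4}$, $\delta=\varepsilon$ and $N=\lceil\beta n/(\varepsilon K)\rceil$. When all arms are null, some arm $i$ has $\mathbb ET_i\le\beta n/K$, and hence $\mathbb P(T_i>N)\le\varepsilon$.

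Make this arm planted. By the coupling, with probability at least $1-3\varepsilon$ it has a complete list and is pulled at most $N$ times. By Step 2, its average error is at least $1-4\varepsilon$.

The oracle can give one sample to each null arm and the rest to arm $i$. By (9) and (10), $\mathcal L_n^*\le1/2+O(\varepsilon)$ for large $n$. Taking limits as before gives $\alpha\ge2$. ∎

### E.4 Proof of Corollary 2

Use construction (A) with a small parameter $\varepsilon'$ in place of $\varepsilon$, and with $\delta=1/10$. Before rescaling, (9) gives $\gamma(N)\le1/4+\varepsilon'/2$ for every null list. A complete list has $\gamma(N)\ge1-\varepsilon'$, since it contains the indicator of the points not drawn.

As $\alpha<4$, we can choose $\varepsilon'$ and then $\varepsilon$, independently of $N$, so that a single threshold separates the intervals required of $\hat\gamma$ in these two cases. A statistic with the stated property would lie below this threshold with probability at least $2/3$ under a null list. It would lie above the threshold with probability at least $2/3-\delta$ under a planted list.

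By Lemma 4, the two laws of the sample are within total variation $\delta$. This forces $4/3-2\delta\le1$, a contradiction. ∎
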